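# Weighted Matroid Intersection for All Cardinalities with a Nearly Optimal Number of Independence Queries

Claude

*Autonomous unpublished manuscript*

Let $M_1=(S,\mathcal I_1)$ and $M_2=(S,\mathcal I_2)$ be matroids on $n\ge2$ elements, accessible through independence queries. Let $s$ be an arbitrary real weight function, and let $K$ be the largest size of a common independent set. We give a randomized algorithm that finds, for every $k\le K$, a heaviest common independent set of $k$ elements, together with a weight splitting that proves its optimality. The algorithm is always correct and asks $O(n(K+1)\log^c n)$ queries in expectation, where $c$ is an absolute constant. For $K\ge4$ and $n\ge2K$ we also prove that $\Omega(nK)$ queries are necessary, even if only the optimal weights are wanted and error probability $1/3$ is allowed.

The problem goes back to Edmonds [10]. Frank [13] solved it by weight splitting. His algorithm needs $O(n)$ fundamental circuits per augmentation, which amounts to $O(nK^2)$ independence queries in all. For real weights, the best bound in the recent account of Ene and Nguyen [11] is still $O(nr^2)$, due to Brezovec, Cornuéjols and Glover [6]; here $r\ge K$ is the smaller rank. For integer weights of size at most $W$, a single optimal set can be found with $\tilde O(n^2\log W)$ queries [18] or $\tilde O(nr\log W)$ queries [11]. Smaller bounds are known for unit weights [4, 5], for approximate solutions [23], and for a single optimum with integer weights and a rank oracle [24].

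Our aim is to carry out each of Frank's augmentations with nearly linearly many queries, whatever the weights. This saves a factor $K$, up to logarithms, and the lower bound shows that only logarithmic factors remain to be saved. The gain concerns queries alone. The other work is polynomial but is not improved, the constant $c$ is large, and no optimality is claimed for a single prescribed $k$.

An augmentation is a shortest path computation in a graph that can be searched cheaply from one side only. Many arcs can nevertheless be relaxed cheaply in one batch, so the difficulty is to find a good order for the batches. For integer lengths we obtain the order from random hierarchical decompositions, each built with the help of those for half the radius. Real lengths are then reduced to integer ones by a recursion in which every vertex takes part only polylogarithmically often.

Several ingredients are borrowed. Binary search in a circuit is from [8, 19], and the one-sided view of the graph is from [5], where an unweighted augmenting path costs $\tilde O(n\sqrt r)$ queries. Directed low-diameter decompositions come from [3]. Our splitting step follows [1, 21] and uses the count of records in [9]. Hierarchies of such decompositions are used to approximate distances in [2, 12], and a related bootstrapping appears in [14]. Refining distance intervals with approximate distances is an idea of [7], and hierarchies of strong components under a length threshold occur in [15, 22]. Harvey [16] used communication complexity to bound matroid queries from below. Apart from Lemmas 1 and 2, the lower bound for set disjointness, and standard probability inequalities, everything needed is proved here.

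Below, $\tilde O(m)$ means $O(m\log^c n)$ for some constant $c$. Query bounds are expectations, and every procedure always returns a correct answer. The fundamental circuit of $x$ in $M_i$ is $C_i(I,x)$, and $r_i$ is the rank function.

Call $(I,s_1,s_2)$ *certified* if $I\in\mathcal I_1\cap\mathcal I_2$, $s_1+s_2=s$, and, for $i=1,2$, the set $I$ has maximum $s_i$-weight among the $|I|$-element members of $\mathcal I_i$. Then $I$ is a heaviest common independent set of its size. Put
$$F_i=\{x\notin I: I+x\in\mathcal I_i\},\qquad m_i=\max_{x\in F_i}s_i(x),\qquad X_i=\{x\in F_i:s_i(x)=m_i\}.$$
The *exchange graph* $G$ on $S$ has the following arcs.

I. For $x\notin I\cup F_1$ and $y\in C_1(I,x)-x$, an arc $xy$ of length $s_1(y)-s_1(x)$.

II. For $x\notin I\cup F_2$ and $y\in C_2(I,x)-x$, an arc $yx$ of length $s_2(y)-s_2(x)$.

**Lemma 1** [13, Lemma 1]. *Let $I\in\mathcal I_1\cap\mathcal I_2$ and $s_1+s_2=s$. The triple $(I,s_1,s_2)$ is certified if and only if*

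(1) *every arc of $G$ has nonnegative length, and*

(2) *$s_i(x)\le s_i(y)$ for $x\in F_i$, $y\in I$, $i=1,2$.*

**Lemma 2** [13, Claim 1]. *Let $(I,s_1,s_2)$ be certified. Among the paths from $X_2$ to $X_1$ that use only arcs of length zero, let $P$ have the fewest vertices. Then the symmetric difference $I\oplus P$ has $|I|+1$ elements, and $(I\oplus P,s_1,s_2)$ is certified.*

The sets $F_1,F_2$ cost at most $2n$ queries, and we suppose them known. For $x\notin I\cup F_i$ and $Y\subseteq I$, the set $Y$ meets $C_i(I,x)$ exactly when $(I-Y)+x\in\mathcal I_i$. Thus one query decides whether $G$ has an arc from $x$ to $Y$, and another decides whether it has an arc from $Y$ to $x$.

**Lemma 3.** *Let $A,B\subseteq S$ and $f:A\times B\to\mathbb R\cup\{\infty\}$ be given. With $\tilde O(|A|+|B|)$ queries we can find, for all $v\in B$, the least value of $f(u,v)$ over the arcs $uv$ of $G$ with $u\in A$, and an arc attaining it if it is finite. The same holds with $G$ reversed.*

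*Proof.* For $v\notin I$, sort $A\cap I$ by $f(\cdot,v)$. Binary search finds the shortest prefix that sends an arc to $v$.

For the vertices of $B\cap I$, keep the best values found so far, initially $\infty$, and go through $A-I$ in random order. At $x$, let $Y$ consist of those $y\in B\cap I$ for which $f(x,y)$ is less than the value kept. If $x$ has $q$ out-neighbours in $Y$, repeated halving finds them all with $O((q+1)\log n)$ queries. Update their values. A fixed $y$ is updated only at a strict prefix minimum of a randomly ordered sequence, hence at most $1+\ln n$ times in expectation. The reversed case is symmetric. □

A *network* $N$ has a vertex set $V\subseteq S$ and two kinds of arcs, all of nonnegative length $\ell$. The *listed* arcs are known explicitly. In addition, some vertices are declared *open*, and a known table assigns a value in $[0,\infty]$ to each ordered pair of open vertices. Every arc of $G$ with open ends and a finite table entry is an arc of $N$, with that entry as its length. Write $\|N\|$ for the number of open vertices.

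No queries are needed to pass to an induced subnetwork $N[W]$, to reverse $N$, or to delete arcs or change lengths by a known rule. Our rules will give nonnegative values on arcs. A negative table entry therefore belongs to a non-arc, and we replace it by $\infty$.

For labels $\lambda:V\to\mathbb R$ put
$$d_\lambda(v)=\min_{u\in V}\bigl(\lambda(u)+\operatorname{dist}(u,v)\bigr).$$
A simple path attaining this minimum is *optimal* for $v$. To *relax from $A$ to $B$*, given labels $\mu$, is to replace each $\mu(v)$, $v\in B$, by the least of $\mu(v)$ and the numbers $\mu(u)+\ell(uv)$ over arcs $uv$ with $u\in A$. By Lemma 3 this costs $\tilde O(\|N[A\cup B]\|)$ queries.

## INTEGER LENGTHS

**Lemma 4.** *Each of the following can be done with $\tilde O(\|N\|)$ queries.*

(a) *Compute $d_\lambda$, if the lengths are positive integers and the labels are integers in $[0,n^6]$.*

(b) *Find the strong components of $N$, ordered so that no arc leads to an earlier component.*

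The proof occupies this section. For (b) give every arc length 1, so that in both parts the lengths are positive integers. Put
$$\theta=H+1+\lceil\log_{10/9}n\rceil,\qquad \alpha=\lceil80\,\theta(1+\ln n)\rceil,\qquad p=\lceil3\log_2n\rceil,$$
where the integer $H=O(\log n)$ is chosen so that $2^H\ge\max(n^6,2\alpha n^2)$. For $0\le h\le H+1$ let $\operatorname{dist}_h=\min(\operatorname{dist},2^h)$. This function satisfies the triangle inequality.

An *$h$-tree* is a rooted tree of depth at most $\theta$ whose nodes are nonempty subsets of $V$. The root is $V$ and the leaves are singletons. Every other node, and the root if it is not a leaf, is partitioned by an ordered list of at most three children. Each node $C$ carries an integer $D(C)\le2^h$ such that
$$\operatorname{dist}_h(u,v)\le D(C)\qquad(u,v\in C).$$
These numbers do not increase downwards and are zero at the leaves.

For $u\ne v$, let $C$ be the lowest node containing both, and put $D(u,v)=D(C)$. Put $b(u,v)=D(C)$ if $u$ lies in a later child than $v$, and $b(u,v)=0$ otherwise. For a path $P$, let $b(P)$ be the sum of $b$ over its arcs. A random $h$-tree is *good* if
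$$\mathbb E\,b(u,v)\le\alpha\operatorname{dist}_h(u,v)\qquad\text{for all }u\ne v.$$

In stage $h=0,1,\dots,H$ we build $2p$ random $h$-trees which, conditional on the earlier stages, are independent and good. In stage 0 take a balanced binary tree with $D=1$ at all internal nodes.

Suppose stage $h$ is complete. Divide its trees into a first and a second family of $p$ trees each. Let $J(u,v)$ be twice the least value of $D(u,v)$ in the first family. Form $N^+$ from $N$ by listing an arc $uv$ of length $J(u,v)$ for all $u\ne v$. Since $J\ge2\operatorname{dist}_h\ge\operatorname{dist}_{h+1}$, the triangle inequality gives:

(3) every path from $u$ to $v$ in $N^+$ has length at least $\operatorname{dist}_{h+1}(u,v)$.

Here $\operatorname{dist}_{h+1}$ still refers to $N$. The new arcs serve to keep nearby vertices close when we pass to induced subnetworks.

**Claim 1.** *With probability at least $1-1/n$ we have $J(u,v)\le8\alpha D(C)$ whenever $u,v$ are distinct vertices of a node $C$ of any $h$-tree.*

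*Proof.* We have $D(u,v)=b(u,v)+b(v,u)$. By Markov's inequality and independence,
$$J(u,v)\le4\alpha\bigl(\operatorname{dist}_h(u,v)+\operatorname{dist}_h(v,u)\bigr)$$
fails with probability at most $2^{-p}\le n^{-3}$. Take a union bound over the pairs. The right side is at most $8\alpha D(C)$. □

Call the first family *lucky* if the conclusion of Claim 1 holds.

Take a tree of the second family, a set $X\subseteq V$, and labels $\mu$ on $X$. We *sweep* a node $C$ as follows, working in $N^+[X]$. For each child in turn, relax from the earlier children to this child and then sweep the child. Finally, relax all the arcs $uv$ of length $J(u,v)$ inside $C\cap X$; this needs no queries. Sweeping the root costs $\tilde O(\|N[X]\|)$ queries.

**Claim 2.** *If the first family is lucky and $P$ is a path from $u$ to $v$ in $N^+[C\cap X]$, then after sweeping $C$ the label of $v$ is at most $\mu(u)+\ell(P)+8\alpha b(P)$, where $\mu(u)$ is the label before the sweep.*

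*Proof.* We use induction from the leaves. If an arc of $P$ leads to an earlier child of $C$, then $b(P)\ge D(C)$, and the final relaxation gives the bound by Claim 1. Otherwise $P$ visits the children in order. Apply induction to its piece in each child; the arcs joining the pieces are relaxed between the sweeps of the children. □

**Claim 3.** *Let $W\subseteq V$ and $w=\|N[W]\|$, and let $\lambda$ be integer labels on $W$ in $[0,2^{h+1}]$. The function $d=d_\lambda$ of $N^+[W]$ can be computed with $\tilde O(w)$ queries, plus $O(nw)$ queries if a fallback is needed. If the first family is lucky and $W,\lambda$ are chosen independently of the second family, the fallback has probability at most $1/n$. The same holds for the reversed network.*

*Proof.* Put $\gamma=16\alpha^2+1$. Start with $\mu=\lambda$ and no vertex *settled*. Call $\mathrm{Scan}(W,0,2^{h+2})$, where $\mathrm{Scan}(X,a,q)$ is the following procedure for the interval $[a,a+q)$.

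If $q=1$, settle the vertices of $X$ with $\mu(v)=a$. Otherwise perform these steps for $a'=a$ and then for $a'=a+q/2$.

1. On the unsettled part of $X$, sweep the root of each tree of the second family, each time starting from a copy of $\mu$. Let $e(v)$ be the least label obtained for $v$.
2. Let $X'$ consist of the unsettled $v\in X$ with $e(v)<a'+\gamma q/2$. Call $\mathrm{Scan}(X',a',q/2)$.
3. Relax from the vertices settled in that call to the unsettled part of $X$.

Abort if some vertex is about to enter more than $\gamma$ calls with the same $q$. The cost is then $\tilde O(w)$ in any event.

All labels and estimates are at least $d$, since each is an initial label plus the length of a walk in $N^+[W]$. At the end, relax once from $W$ to $W$. If nothing changes, then $\mu\le d$ as well, so $\mu=d$. If something changes, or if we aborted, fall back on testing every possible arc between open vertices of $W$ and computing $d$ directly.

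To bound the probability of this, fix an optimal path for every vertex, independently of the second family. These paths have at most $n^2$ final segments $P$ in all. By (3) and goodness, $\mathbb E\,b(P)\le\alpha\ell(P)$. Hence, with probability at least $1-n^22^{-p}\ge1-1/n$, every such $P$ has $b(P)\le2\alpha\ell(P)$ in some tree of the second family. Assume this, and assume that the first family is lucky.

We show by induction that $\mathrm{Scan}(X,a,q)$ starts in the following state, and that it settles exactly the vertices with $a\le d(v)<a+q$, with correct labels.

- The settled vertices are those with $d(v)<a$, and their labels are correct.
- $X$ consists of unsettled vertices and contains every $v$ with $a\le d(v)<a+q$.
- All arcs from settled vertices into $X$ have been relaxed.

For $q=1$ the conclusion follows because the lengths are positive integers. For $q>1$, step 3 maintains the third condition, so it remains to check that $X'$ contains every $v$ with $a'\le d(v)<a'+q/2$. Let $P$ be the unsettled final segment of the optimal path for $v$, and let $u$ be its first vertex. Then $P$ lies in $X$ and $\mu(u)=d(u)\ge a'$. Claim 2 gives
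$$e(v)\le d(u)+\gamma\bigl(d(v)-d(u)\bigr)<a'+\gamma q/2,$$
as required.

Finally, a vertex $v$ entering a recursive call for $[a,a+q)$ satisfies $a\le d(v)<a+\gamma q$. At most $\gamma$ multiples $a$ of $q$ do so. Thus we do not abort, and no fallback is needed.

For the reversed network, reverse the order of the children in every tree. □

For $h<H$ we now build an $(h+1)$-tree from the top, starting with $D(V)=2^{h+1}$. Singletons become leaves, with $D=0$. To split a node $C$ with $|C|\ge2$, put $R=D(C)/20$. Let $\mathrm{Out}(A,\rho)$ be the set of vertices within distance $\rho$ from $A$ in $N^+[C]$, and define $\mathrm{In}(A,\rho)$ in the same way in the reversed network. For $\rho\le5R$, Claim 3 computes these sets, using label 0 on $A$ and $2^{h+1}$ elsewhere.

Sample $O(\log n)$ vertices of $C$ independently and uniformly, and apply Claim 3 to each of them in both directions. Call $v$ *out-light* if $\mathrm{Out}(v,2R)$ contains at most $3/5$ of the sample. Define *in-light* likewise, and call $v$ *heavy* if it is neither. By Hoeffding's inequality, with probability at least $1/2$ the sample estimates the relative sizes of all these balls with error less than $1/10$. We then call it *accurate*.

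*Case 1.* At least $|C|/3$ vertices are out-light. Order them randomly as $c_1,c_2,\dots$, and choose $\rho$ uniformly in $[R,2R]$. (Only $\lfloor\rho\rfloor$ matters.) By binary search find the least $i$ for which $O=\mathrm{Out}(\{c_1,\dots,c_i\},\rho)$ has at least $|C|/10$ vertices. The children are $C-O$ and $O$, in this order. For an accurate sample, $|O|\le(1/10+7/10)|C|$.

*Case 2.* Case 1 does not apply, and at least $|C|/3$ vertices are in-light. Proceed symmetrically, placing the union of the in-balls first.

*Case 3.* Otherwise more than $|C|/3$ vertices are heavy. Take a heavy vertex $c$, choose $\rho$ uniformly in $[4R,5R]$, and put $O=\mathrm{Out}(c,\rho)$, $Q=\mathrm{In}(c,\rho)$. The children are $C-O$, $O\cap Q$, $O-Q$, in this order, with empty sets omitted. We call $O\cap Q$ the *core* and give it the number $D(C)/2=10R$, which is valid by (3).

For an accurate sample, the out-ball of radius $2R$ of any heavy vertex meets the in-ball of radius $2R$ of any other, since both contain more than half of $C$. The core then contains all heavy vertices.

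Children other than the core inherit $D(C)$. Accept the split if each of them has at most $9|C|/10$ vertices; otherwise repeat with a new sample. An accurate sample leads to acceptance. A node with two or more vertices has $D\ge1$, so the depth is at most $\theta$.

**Claim 4.** *The resulting tree is good.*

*Proof.* Let $uv$ be an arc of $N$ inside $C$, and consider one attempt at splitting $C$. In this paragraph and the next, distances are taken in $N^+[C]$. In Case 3 the arc leads to an earlier child only if it leaves $O$ or enters $Q$. Each event confines $\rho$ to an interval of length $\ell(uv)$, so the probability is at most $2\ell(uv)/R$.

In Case 1 the arc must leave $O$. Let $c_j$ be the first vertex of the order with $\operatorname{dist}(c_j,u)\le\rho$. Then $j\le i$, and since $v\notin O$,
$$\operatorname{dist}(c_j,u)\le\rho<\operatorname{dist}(c_j,u)+\ell(uv).$$
Moreover, $c_j$ is strictly closer to $u$ than all its predecessors. The expected number of vertices with this last property is at most $1+\ln n$. Given the order, each satisfies the displayed condition with probability at most $\ell(uv)/R$. Case 2 is symmetric.

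Conditioning on acceptance at most doubles these probabilities. So the arc leads to an earlier child of $C$ with probability at most $80(1+\ln n)\ell(uv)/D(C)$. Summing over the levels of the tree gives $\mathbb E\,b(u,v)\le\alpha\ell(uv)$.

Now let $u\ne v$ be arbitrary. If their distance in $N$ is at least $2^{h+1}$, then $b(u,v)\le\operatorname{dist}_{h+1}(u,v)$. Otherwise take a shortest path $P$ from $u$ to $v$ in $N$, and the lowest node $C$ containing all of $P$. If an arc of $P$ leads to an earlier child of $C$, then $b(P)\ge D(C)\ge b(u,v)$. If none does, then $u$ lies in an earlier child than $v$, and $b(u,v)=0$. Hence $\mathbb E\,b(u,v)\le\mathbb E\,b(P)\le\alpha\ell(P)$. □

Stage $h+1$ consists of $2p$ such constructions with independent random choices. Claim 3 always returns exact values, so the new trees and the calls made to build them depend only on $N^+$ and these choices. In particular, they are independent of the second family.

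Whatever the first family is, the sum of the numbers $w$ over all calls has expectation $\tilde O(\|N\|)$. Indeed, a split takes $O(\log n)$ calls in expectation, and each vertex lies in at most $\theta+1$ nodes of a tree. A fallback costs at most a factor $O(n)$ more. Its probability is at most $1/n$ if the first family is lucky, and that family is unlucky with probability at most $1/n$. Thus each stage costs $\tilde O(\|N\|)$ queries.

*Proof of Lemma 4.* For (a), apply Claim 3 with $h=H$ and $W=V$. By (3), distances below $2^{H+1}$ are the same in $N$ and $N^+$. Longer paths cannot improve a label.

For (b), take an $H$-tree. Its highest nodes with $D<2^H$ form an ordered partition of $V$, and the vertices within each part are mutually reachable in $N$. An arc leading to an earlier part has $b=2^H$. The probability that such an arc exists is at most $n^2\alpha/2^H\le1/2$. One application of Lemma 3 and an inspection of the listed arcs test this; if there is such an arc, start again. Otherwise the parts are the strong components in the required order. □

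## REAL LENGTHS

**Lemma 5.** *For arbitrary nonnegative real lengths and real labels $\lambda$, the function $d=d_\lambda$ can be computed with $\tilde O(\|N\|)$ queries.*

*Proof.* Put $m=\|N\|$. If $m\le1$, all arcs are listed and no queries are needed. Otherwise list arcs of length $1+\max\lambda-\min\lambda$ between all ordered pairs of distinct vertices. This makes $N$ strongly connected without changing $d$. Write $N_{\le t}$ and $N_{<t}$ for the networks formed by the arcs of length at most $t$ and less than $t$. The recursive procedure has four steps.

*Step A.* Find the least $t$ such that $N_{\le t}$ has a strong component $C$ with more than $m/2$ open vertices. This $t$ is a table entry or the length of a listed arc, so binary search with Lemma 4(b) finds it. Also find the family $\mathcal Q$ of strong components of $N_{<t}$. Each member of $\mathcal Q$ has at most $m/2$ open vertices, and is contained in $C$ or disjoint from it.

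*Step B.* Form $N'$ as follows. List arcs of length zero between all ordered pairs within $C$, and within each member of $\mathcal Q$. Fix $c\in C$. For every open $v\notin C$, use Lemma 3 to find the least length of an unlisted arc from $C$ to $v$. If there is such an arc, list an arc $cv$ of that length. Treat arcs from $v$ to $C$ in the same way. Now declare the vertices of $C$ no longer open; this does not change distances, as the lost arcs have been replaced.

Recursively compute the function $\varphi=d_\lambda$ of $N'$. If $t=0$, then $\varphi=d$ and we return it. Suppose $t>0$. We have $\varphi\le\lambda$, and $\varphi(v)\le\varphi(u)+\ell(uv)$ for every arc of $N$. Each arc of $N'$ can be replaced by a walk in $N$ that is longer by at most $nt$. Therefore
$$\varphi\le d\le\varphi+n^2t.\tag{4}$$

*Step C.* Put $\varepsilon=t/(2n^2)$. Give the arcs and vertices of $N$ the positive integer lengths and labels
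$$\left\lfloor\frac{\ell(uv)+\varphi(u)-\varphi(v)}{\varepsilon}\right\rfloor+1,\qquad\left\lfloor\frac{\lambda(v)-\varphi(v)}{\varepsilon}\right\rfloor+1,$$
and let $\hat d$ be the resulting distance function. An optimal path involves at most $n$ roundings, so $\psi=\varphi+\varepsilon\hat d$ satisfies
$$d\le\psi\le d+n\varepsilon.\tag{5}$$
By (4), $\hat d\le2n^4+n<n^6$. We may therefore cap the integer lengths and labels at $n^6$ and compute $\hat d$ by Lemma 4(a).

Call an arc $uv$ of $N$ *nearly tight* if $\psi(u)+\ell(uv)-\psi(v)\le n\varepsilon$. By (5), this includes every arc with $d(u)+\ell(uv)=d(v)$. In particular, it includes all arcs on optimal paths and on cycles of length zero. On the other hand, a simple cycle of nearly tight arcs has length at most $n^2\varepsilon<t$.

Find the strong components $Z_1,Z_2,\dots$ of the nearly tight arcs, ordered as in Lemma 4(b). By the bound on cycle lengths, each $Z_j$ lies in a member of $\mathcal Q$.

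*Step D.* Start with $\mu=\lambda$ and process the list $Z_1,Z_2,\dots$ as follows. If a list has several members, process its first half, relax from the first half to the second, and process the second half. For a single member $Z$, recursively replace $\mu$ on $Z$ by the function $d_\mu$ of $N[Z]$.

The labels never fall below $d$. Every optimal path visits the sets $Z_j$ in order, and all arcs from earlier sets into $Z_j$ are relaxed before $Z_j$ is processed. Induction on $j$ shows that the final labels equal $d$.

Apart from its recursive calls, the procedure asks $\tilde O(m)$ queries. Every recursive call has at most $m/2$ open vertices, so the recursion has depth $O(\log n)$. However, a vertex can be open in two recursive calls, one in Step B and one in Step D. We must bound the effect of this branching.

Fix a vertex $x$. For a call in which $x$ is open, let $z$ be the number of open vertices in its strong component of $N_{\le0}$, and put $\kappa=m/z\ge1$.

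If $t=0$, then $x$ is open in at most one recursive call, and there $\kappa$ is no larger. If $t>0$, let $q$ be the number of open vertices in the member of $\mathcal Q$ containing $x$, so that $z\le q\le m/2$.

- If $x$ is still open in $N'$, then these $q$ vertices are still open and are joined by arcs of length zero. The new value of $\kappa$ is at most $m/q$.
- The set $Z$ containing $x$ has at most $q$ open vertices and contains the whole strong component of $x$ in $N_{\le0}$. The value of $\kappa$ in $N[Z]$ is at most $q/z$.

Consequently, the product of $\kappa$ over all calls at a given depth in which $x$ is open does not increase with the depth. It is thus at most $n$. A call at which $x$ branches has $\kappa\ge2$, so at most $\log_2n$ calls branch at each depth. It follows that $x$ is open in $O(\log^3n)$ calls altogether. Summing over $x$ proves the lemma. □

## THE ALGORITHM AND ITS COMPLEXITY

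Let $(I,s_1,s_2)$ be certified. By (1), $G$ is a network in which all vertices are open. Compute the set $T$ of vertices reachable from $F_2$ by Lemma 4(a), using unit lengths, label 0 on $F_2$ and label $n$ elsewhere.

*Case 1.* $T\cap F_1=\varnothing$. Every $x\in T-I$ has $C_1(I,x)\subseteq T$, and every $x\notin T\cup I$ has $C_2(I,x)\subseteq S-T$. Hence $r_1(T)+r_2(S-T)=|I|$. The left side bounds the size of every common independent set, so $|I|=K$.

*Case 2.* $T\cap F_1\ne\varnothing$. By Lemma 5 compute
$$d(v)=\min_{x\in F_2}\bigl(m_2-s_2(x)+\operatorname{dist}(x,v)\bigr).$$
For this, give the vertices outside $F_2$ a label exceeding every possible finite value of $d$, and set $d=\infty$ outside $T$. Put
$$\Delta=\min_{x\in F_1}\bigl(d(x)+m_1-s_1(x)\bigr),\qquad\pi=\min(d,\Delta),$$
$$s_1'=s_1-\pi,\qquad s_2'=s_2+\pi.$$

**Claim 5.** *The triple $(I,s_1',s_2')$ is certified, and for this triple there is a path of length zero from $X_2$ to $X_1$.*

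*Proof.* The new length of an arc $uv$ of either kind is $\ell(uv)+\pi(u)-\pi(v)\ge0$, which gives (1).

For $x\in F_2$ we have $\pi(x)\le m_2-s_2(x)$, so $s_2'(x)\le m_2$. For $x\in F_1$ we have $s_1'(x)\le m_1-\Delta$, whether $\pi(x)=d(x)$ or $\pi(x)=\Delta$. For $y\in I$, the old condition (2) and $0\le\pi\le\Delta$ give $s_2'(y)\ge m_2$ and $s_1'(y)\ge m_1-\Delta$. Thus (2) holds again.

Take $x\in F_1$ attaining $\Delta$, and a path from $x_0\in F_2$ attaining $d(x)$. On this path $\pi=d$, so its arcs have new length zero. Also $s_2'(x_0)=m_2$ and $s_1'(x)=m_1-\Delta$. Hence its ends lie in the new sets $X_2$ and $X_1$. □

Keep only the arcs of new length zero, give them length 1, and apply Lemma 4(a) from the new $X_2$. Lemma 3 supplies a predecessor for each reachable vertex outside $X_2$. This yields the path required by Lemma 2.

**Weighted Intersection Algorithm for All Cardinalities**

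*Step 0.* Put $I=\varnothing$, $s_1=0$, $s_2=s$.

*Step 1.* Record $(I,s_1,s_2)$. Determine $F_1$, $F_2$ and $T$. If $T\cap F_1=\varnothing$, output $K=|I|$ and $T$, and stop.

*Step 2.* Compute $d$, $\Delta$ and $\pi$. Replace $s_1$ by $s_1-\pi$ and $s_2$ by $s_2+\pi$.

*Step 3.* Find a path $P$ of length zero from $X_2$ to $X_1$ with the fewest vertices. Replace $I$ by $I\oplus P$ and return to Step 1.

There are $K+1$ rounds, each costing $\tilde O(n)$ queries. The other work is polynomial in $n$ in expectation, with an arithmetic operation or comparison of real numbers counted as one step. Indeed, all the recursions have polynomially many calls, and rounding is needed only for numbers up to $n^6$, where it can be done by comparisons. This establishes the main result.

**Theorem 1.** *For any two matroids and any real weight function $s$, the algorithm returns a certified triple $(I_k,s_1^k,s_2^k)$ with $|I_k|=k$ for every $k=0,\dots,K$, and a set $T$ with $r_1(T)+r_2(S-T)=K$. It is always correct. In expectation it asks $O(n(K+1)\log^c n)$ independence queries, for an absolute constant $c$, and performs polynomially many other steps. Each passage from $k$ to $k+1$ costs $O(n\log^c n)$ expected queries. If $s$ is integral, so are the splittings.*

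## A LOWER BOUND

Let $\sigma_k$ be the largest weight of a common independent set of $k$ elements. We use the following theorem [17, 20]. Suppose two players, who share random bits, each hold a subset of a set of size $L$. To decide whether their subsets are disjoint, with any fixed error probability below $1/2$, they must exchange $\Omega(L)$ bits.

**Theorem 2.** *Let $K\ge4$ and $n\ge2K$. Every randomized algorithm that computes $\sigma_0,\dots,\sigma_K$ with probability at least $2/3$ asks $\Omega(nK)$ independence queries in expectation on some instance with these parameters. This holds even for binary matroids and integer weights of absolute value at most $K$. With a rank oracle, $\Omega(nK/\log K)$ queries are necessary.*

*Proof.* Write $K=4g+i$ with $0\le i\le3$. The ground set consists of:

- six elements $a_j,b_j,c_j,a_j',b_j',c_j'$ for each $j=1,\dots,g$;
- $i$ padding elements, of weight zero, which are coloops of both matroids;
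- a set $X$ of the remaining $n-6g-i\ge n/4$ elements.

The other weights are
$$s(a_j)=s(a_j')=j,\qquad s(b_j)=s(b_j')=-j,\qquad s(c_j)=s(c_j')=0,\qquad s(x)=1\quad(x\in X).$$

Let $A,B\subseteq\{1,\dots,g\}\times X$, and let $e_1,\dots,e_g,f_1,\dots,f_g$ be independent vectors over $GF(2)$. Represent the matroids as follows, giving each coloop a coordinate of its own.

| | $a_j$ | $b_j$ | $c_j$ | $a_j'$ | $b_j'$ | $c_j'$ | $x\in X$ |
|---|---|---|---|---|---|---|---|
| $M_1$ | $e_j$ | $e_j$ | coloop | $f_j$ | coloop | $f_j$ | $\sum_{j:(j,x)\in A}e_j$ |
| $M_2$ | $f_j$ | coloop | $f_j$ | $e_j$ | $e_j$ | coloop | $\sum_{j:(j,x)\in B}e_j$ |

Both matroids have rank $K$. The elements $b_j,c_j,b_j',c_j'$ and the padding elements form a common base.

Fix $t\in\{1,\dots,g\}$ and add $2t$ to every weight. The largest shifted weight of a common independent set is $\max_k(\sigma_k+2tk)$. Put
$$\beta_t=2ti+2\sum_{j=1}^g\bigl(3t+|j-t|\bigr).$$

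**Claim 6.** *We have $\max_k(\sigma_k+2tk)>\beta_t$ if and only if $(t,x)\in A\cap B$ for some $x$.*

*Proof.* Let $Y$ be a common independent set. If $Y$ contains $a_j$, it contains neither $b_j$ nor $c_j$. So the shifted weight of $Y\cap\{a_j,b_j,c_j\}$ is at most
$$\max(2t+j,\;4t-j)=3t+|j-t|,$$
a value attained by $\{a_j\}$ or by $\{b_j,c_j\}$. If $Y$ contains neither $a_j$ nor $b_j$, this weight is at most $2t$. The same holds for the primed elements.

Let $E$ be the set of $j$ with $a_j,b_j\notin Y$, define $E'$ likewise for the primed elements, and put $q=|Y\cap X|$. Counting dimensions in the span of the $e_j$ gives $|E|,|E'|\ge q$. The shifted weight of $Y$ is therefore at most
$$\beta_t+q(2t+1)-\sum_{j\in E}\bigl(t+|j-t|\bigr)-\sum_{j\in E'}\bigl(t+|j-t|\bigr)\le\beta_t+q-\sum_{j\in E}|j-t|-\sum_{j\in E'}|j-t|.$$
Suppose the weight exceeds $\beta_t$. Then $q\ge1$, and each of the last two sums is at least $q-1$. This forces $q=1$ and $E=E'=\{t\}$. The element $x$ of $Y\cap X$ is then independent of the vectors $e_j$, $j\ne t$, in both representations. Hence $(t,x)\in A\cap B$.

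Conversely, let $(t,x)\in A\cap B$. For each $j\ne t$ take a best choice, as above, from both triples. Add $c_t$, $c_t'$, $x$ and the padding elements. The resulting set is independent in both matroids and has shifted weight $\beta_t+1$. □

The numbers $\sigma_k$ thus determine whether $A$ and $B$ are disjoint. The matroid $M_1$ depends only on $A$, the matroid $M_2$ depends only on $B$, and the weights depend on neither. Two players holding $A$ and $B$ can simulate the algorithm with shared random bits, sending one bit for each independence query or $O(\log K)$ bits for each rank query. Stopping after ten times the bound on the expected number of queries keeps the error below $1/3+1/10$. Since $g|X|=\Omega(nK)$, the theorem follows. □

**Corollary.** *For $K\ge4$ and $n\ge2K$, the randomized query complexity of weighted matroid intersection for all cardinalities is $nK$, up to factors polylogarithmic in $n$. This holds for independence oracles and for rank oracles, and for real weights as well as for integer weights in $[-K,K]$.*
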